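# Fixing Inventory Inaccuracies at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer can find faulty inventory records in one snapshot of sales by treating them as anomalies in an $n\times m$ Poisson matrix of rank $r$, with $m\le n$. Farias, Li and Peng bounded the regret of doing so by $O(\log^{1.5}m/\sqrt m)$ and proved a lower bound of $\Omega(1/\sqrt m)$. Their guarantee needs an incoherent, well-conditioned matrix sampled uniformly at some rate $p$. It grows polynomially in a demand bound $L$ and in a Lipschitz constant $K$ of the anomaly model.

We close this gap. When the anomaly parameters are known, the minimax regret has order $\min\{1,\sqrt{r(L\log L+\log K)/(pm)}\}$. When they are unknown but identifiable as in the earlier work, it has order $\min\{1,\sqrt{r/(pm)}\}$ for fixed $K$ and $L$. The upper bound needs no incoherence or conditioning and extends to arbitrary observation patterns. It is attained by exhaustive search. A second algorithm runs in polynomial time and has regret $O(1/\sqrt m)$ under the original assumptions.

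**Keywords:** phantom inventory, anomaly detection, low-rank matrices, minimax regret

## 1. Introduction

Suppose that a store sells none of some product this week. The shelf may be empty although the records say otherwise, or there may have been no demand. Checking the shelf costs labor, and leaving it empty costs sales. The right decision depends on what the store should have sold, which the retailer must infer from other stores and other products.

**Detecting Anomalies in Matrices:** Farias, Li and Peng (2020), henceforth FLP, model expected demand as a low-rank matrix and inventory faults as random anomalies in the sales counts. Their entrywise (EW) algorithm estimates the model and substitutes the estimates into the Bayes rule. Its *regret* is its average cost minus that of an oracle who knows the model. Their main theorem bounds the regret by $O(\log^{1.5}m/\sqrt m)$. Three questions remain.

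1. Is the logarithmic gap to their lower bound necessary?
2. What is the correct dependence on the other parameters? FLP list the dependence on $K$ and $L$ as an open problem.
3. Must the observed entries be uniformly random? In their retail data they are not.

**This Paper:** We make three contributions.

1. **A sharp guarantee on any observation pattern.** We use the estimated model only to list plausible decision rules. The data then select a rule separately for each band of sales counts.

   **Theorem 1 (Informal).** *On any set of $N$ observed entries, the regret is $O\big(\sqrt{rn(L\log L+\log K)/N}\big)$, plus a term measuring the identifiability of the anomaly parameters.*

2. **A matching lower bound.** Both $L\log L$ and $\log K$ are necessary.

   **Proposition 1 (Informal).** *Under uniform sampling, no algorithm improves on this rate by more than a constant factor, even if it knows the anomaly parameters.*

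3. **An efficient algorithm without logarithms.** A semidefinite program can replace the search.

   **Theorem 2 (Informal).** *Under the assumptions of FLP, a polynomial-time algorithm has regret $O(1/\sqrt m)$.*

Section 2 states the model and results, Section 3 describes the algorithms, Section 4 sketches the proofs, and Section 5 concludes. Complete proofs are in the appendices. We report no experiments.

### 1.1. Related Literature

**Matrix Anomaly Detection:** The closest work is FLP and its conference version (Farias et al. 2021). We take from FLP the model, the oracle rule, the use of moment matching, and the idea of placing the cost threshold between two nearby demand levels in a lower bound. We know of no later improvement of their regret bound. Farias et al. (2022) study the related question of uncertainty in estimated entries.

McRae and Davenport (2021) prove Frobenius bounds for Poisson matrix completion without incoherence. Combined with sample splitting, their method removes incoherence and conditioning from the plug-in analysis, and we use it for that purpose. That analysis still loses a factor $\log m$, because the same error is charged at logarithmically many counts.

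| Result | Regret under uniform sampling | Time |
|---|---|---|
| FLP | $(K+L)^3L^3\kappa^4\mu_0\,r\log^{1.5}m/\sqrt{pm}$ | polynomial |
| Theorem 2 | $K^3L^3\min\{r,\log m\}\sqrt{r/(pm)}$ | polynomial |
| Corollary 1, unknown parameters | $K^2L\,\bar\varepsilon$ | exhaustive search |
| Corollary 1, known parameters | $\bar\varepsilon$ | exhaustive search |
| Proposition 1, lower bound | $\min\{1,\bar\varepsilon\}$ | any |

*Table 1. Here $\bar\varepsilon=\sqrt{r(L\log L+\log K)/(pm)}$. The first row is read from FLP's proof, with condition number $\kappa$ and incoherence $\mu_0$.*

**Statistical Learning:** Our first estimator is built from pairwise tests, following Birgé (2006) and Baraud (2021). Estimating a classification cost without labels is standard in novelty detection and positive-unlabeled learning (Blanchard et al. 2010, du Plessis et al. 2014). Srebro et al. (2004) count sign patterns of low-rank matrices, and Srebro and Shraibman (2005) analyze nuclear-norm relaxations. Our packing lemma combines sign counting with Dudley's (1978) random separation argument and Indyk's (2006) Cauchy projections. Zhang and Kileel (2023) give related covering bounds for polynomial images.

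**Notation:** An entry is written $u=(i,j)$. We write $\operatorname{avg}_\Omega$ for the average over $u\in\Omega$, $\operatorname{avg}$ for the average over all entries, and $\|A\|_\Omega=\operatorname{avg}_\Omega|A_u|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The projection of $x$ onto $[0,L]$ is $[x]$. Constants $C,c$ may change between lines and depend only on $d,c_0,T,\Lambda$ defined below.

## 2. Model and Main Results

Let $1\le r\le m\le n$ and $K,L\ge3$. Let $\mathcal M$ be the set of matrices in $[0,L]^{n\times m}$ of rank at most $r$. Our only assumption on the demand matrix is $M^*\in\mathcal M$. Independently across entries, $B_u\sim\mathrm{Bernoulli}(p_A^*)$ and

$$X_u\sim\begin{cases}\mathrm{Poi}(M_u^*)&\text{if }B_u=0,\\ \mathrm{Anom}(\alpha^*,M_u^*)&\text{if }B_u=1.\end{cases}$$

The anomaly law is supported on the nonnegative integers. The parameter $\theta^*=(\alpha^*,p_A^*)$ lies in $\Theta\subset\mathbb R^d\times[0,1-c_0]$, where $c_0>0$.

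We observe $X$ on a set $\Omega$ of size $N$. Under *uniform sampling*, each entry belongs to $\Omega$ with probability $p$, independently of everything else. Algorithms know $r,K,L,\Theta$, the anomaly family and the constants. They do not know $M^*$, $\theta^*$ or $p$.

**Assumptions on $\mathrm{Anom}(\cdot,\cdot)$:** These are the assumptions of FLP.

- (Sub-exponential) $\mathbb E\exp(\mathrm{Anom}(\alpha^*,M_u^*)/L)\le2$ for every $u$.
- (Smoothly-parameterized) For each $k$, $\mathbb P(\mathrm{Anom}(\alpha,\lambda)=k)$ is $K$-Lipschitz in $(\alpha,\lambda)$. We use this only for $\lambda\le L/c_0$.
- (Mean Decomposition) $\mathbb E\,\mathrm{Anom}(\alpha,\lambda)=g(\alpha)\lambda$, where $g$ is $K$-Lipschitz with values in $[0,1]$.

Put $e(\theta)=1-p_A+p_Ag(\alpha)\in[c_0,1]$. The mean sales matrix is $\mu^*=e(\theta^*)M^*\in\mathcal M$. Define

$$y(k;\theta,\lambda)=(1-p_A)\mathbb P(\mathrm{Poi}(\lambda)=k),\qquad P(k;\theta,\lambda)=y(k;\theta,\lambda)+p_A\mathbb P(\mathrm{Anom}(\alpha,\lambda)=k).$$

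The functions $e,y,P$ are $2K$-Lipschitz for the distance $\|\theta-\theta'\|+|\lambda-\lambda'|$. We write $y_u^*(k)$ and $P_u^*(k)$ for the values at $(\theta^*,M_u^*)$.

**Identifiability:** Some condition on $\theta^*$ is unavoidable. If anomalous sales are also $\mathrm{Poi}(M_u^*)$, the data say nothing about $p_A^*$, yet the oracle's decisions depend on it. For a candidate $h=(\theta,M)\in\Theta\times\mathcal M$, let $G^h(k)=\operatorname{avg}_\Omega P(k;\theta,M_u)$, and let $G^*$ be the true value of this histogram. Define

$$H(\mu,\mu')=\operatorname{avg}_\Omega\big|\sqrt{1+\mu_u}-\sqrt{1+\mu'_u}\big|,$$

$$\omega_\Omega(t)=\sup\Big\{\|\theta-\theta^*\|+\sqrt L\,|e(\theta)-e(\theta^*)|\;:\;H(e(\theta)M,\mu^*)+\|G^h-G^*\|_1\le t\Big\}.$$

This is the largest parameter error among candidates that nearly reproduce the mean sales and the histogram. It is zero when $\Theta=\{\theta^*\}$.

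For comparison with FLP, let $F(\theta)=\big(\operatorname{avg}P(k;\theta,\mu_u^*/e(\theta))\big)_{0\le k<T}$ and $t_0=KL\log m\sqrt{r/(pm)}$.

- (Identifiability) There are constants $T,\Lambda$ such that $\|\theta-\theta^*\|\le\Lambda\|F(\theta)-F(\theta^*)\|_1$ whenever $\theta\in\Theta$ and $\|F(\theta)-F(\theta^*)\|_1\le t_0$.

FLP's theorem relies on the regularity conditions in their Section 3.3. These require $F$, in cumulative form, to be injective with a boundedly invertible Jacobian at $\theta^*$. The Jacobian must also be $C/\tilde\delta$-Lipschitz on a ball in $\Theta$ about $\theta^*$ of radius $\tilde\delta\ge t_0\sqrt{\log m}$. By the inverse function lemma in their Appendix B.1, these conditions imply (Identifiability) once $m$ exceeds a constant. For bounded $m$, all our upper bounds are trivial.

### 2.1. The Cost Function

An algorithm $\pi$, possibly randomized, flags some observed entries. A false flag at $u$ costs $c_u^{(0)}\ge0$, and a missed anomaly costs $c_u^{(1)}\ge0$. The costs are known and scaled so that $c_u:=c_u^{(0)}+c_u^{(1)}\le1$.

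Let $\mathrm{cost}^\pi(X_\Omega)$ be the expected cost per observed entry, given $X_\Omega$. Let $\pi^*$ minimize it with knowledge of $(M^*,\theta^*)$. The regret is

$$\mathrm{Reg}^\pi=\mathrm{cost}^\pi(X_\Omega)-\mathrm{cost}^{\pi^*}(X_\Omega)\in[0,1],$$

taken to be zero if $\Omega$ is empty.

### 2.2. Our Main Results

**Theorem 1.** *Fix any nonempty $\Omega$, and let $\varepsilon=\sqrt{rn(L\log L+\log K)/N}$. With probability at least $1-C\exp(-rn)$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le C\varepsilon+C\,\omega_\Omega(C\varepsilon).$$

*The same bound holds in expectation.*

**Corollary 1.** *Under uniform sampling, let $\bar\varepsilon=\sqrt{r(L\log L+\log K)/(pm)}$. Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}\le C\bar\varepsilon$ if $\Theta=\{\theta^*\}$, and $\mathbb E\,\mathrm{Reg}\le CK^2L\,\bar\varepsilon$ under (Identifiability).*

**Theorem 2.** *Assume uniform sampling with $pn\ge\log^3n$, and (Identifiability). The polynomial-time Algorithm 2 satisfies*

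$$\mathbb E\,\mathrm{Reg}\le CK^3L^3\min\{r,\log m\}\sqrt{\frac r{pm}}.$$

We make three comments.

1. FLP assume $pm\ge C\log^3m$, which implies our sampling condition. Theorem 2 therefore replaces their $O(\log^{1.5}m/\sqrt m)$ by $O(1/\sqrt m)$ under their own hypotheses. Up to a constant, its bound is never larger than theirs.
2. On a fixed pattern, suppose the inequality in (Identifiability) holds for all $\theta$ with $F$ averaged over $\Omega$. Then $\omega_\Omega(t)\le CK^2Lt$, by (10) below. For fixed $K,L$, the regret is then $O(\sqrt{rn/N})$, however unevenly the entries are placed.
3. Corollary 1 is optimal in every parameter when $\theta^*$ is known, and in $n,m,r,p$ when it is unknown. This is the content of the next result.

**Proposition 1.** *There are universal $c,C_0>0$ with the following property. Let $1\le r\le m\le n$, $K,L\ge C_0$ and $1/(nm)\le p\le1$. There are costs, an anomaly model with $\Theta=\{\theta^*\}$ and $p_A^*=1/2$, and a finite family of demand matrices satisfying our assumptions, such that under uniform sampling every algorithm has*

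$$\mathbb E\,\mathrm{Reg}\ge c\min\{1,\bar\varepsilon\}$$

*on some member of the family.*

## 3. Our Bandwise Algorithms

### 3.1. Preliminaries: Characterizing the Regret

A *rule* $\varphi(u,k)\in[0,1]$ is the probability of flagging $u$ when $X_u=k$. Define

$$b_u(k;\theta,\lambda)=c_u^{(1)}P(k;\theta,\lambda)-c_u\,y(k;\theta,\lambda).$$

This function is $4K$-Lipschitz, and its true value $b_u^*(k)$ satisfies $|b_u^*(k)|\le P_u^*(k)$. By Bayes' theorem, flagging $u$ saves $b_u^*(X_u)/P_u^*(X_u)$ in expected cost. The oracle thus uses $\varphi^*=\mathbf 1\{b^*\ge0\}$. Any rule, including a data-dependent one, has regret

$$\operatorname{avg}_\Omega f^\varphi(u,X_u),\qquad f^\varphi(u,k)=\frac{(\varphi^*-\varphi)(u,k)\,b_u^*(k)}{P_u^*(k)}\in[0,1],\tag{1}$$

where $0/0=0$. Checking signs shows that for every real $b$,

$$\big(\varphi^*(u,k)-\mathbf 1\{b\ge0\}\big)\,b_u^*(k)\le|b-b_u^*(k)|.\tag{2}$$

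Finally, $\mathbf 1\{X_u=k\}$ is unbiased for $P_u^*(k)$. Given an estimate $\hat y$ of the Poisson component alone, we can therefore score rules with

$$\hat b_u(k)=c_u^{(1)}\mathbf 1\{X_u=k\}-c_u\,\hat y_u(k).\tag{3}$$

### 3.2. Algorithm Overview

Let $\ell=\lceil4L\rceil$, and divide the counts into bands $I_s=\{(s-1)\ell,\dots,s\ell-1\}$ for $s\ge1$. Let $\hat G$ be the empirical distribution of the observed counts. To compare two mean matrices we use

$$\mathcal T(\mu,\mu')=\operatorname{avg}_\Omega\frac{\operatorname{sgn}(\mu_u-\mu'_u)}{\sqrt{1+\mu_u}+\sqrt{1+\mu'_u}}\Big(X_u-\frac{\mu_u+\mu'_u}2\Big).$$

**Algorithm 1 (Bandwise Search).** If $\varepsilon\ge1$, flag nothing. Otherwise let $S=\lceil\log_2(1/\varepsilon)\rceil$ and $\gamma_s=2^{-s}\varepsilon/(KL)$. Before looking at the counts, fix maximal $\gamma_s$-separated sets $\Theta_s\subset\Theta$ and $\mathcal M_s\subset\mathcal M$, the latter for $\|\cdot\|_\Omega$.

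1. Choose $\tilde\mu\in\mathcal M$ to minimize $\sup_{\mu'\in\mathcal M}\mathcal T(\mu',\mu)$ over $\mu$, to within $\varepsilon$.
2. Choose $\hat h=(\hat\theta,\hat M)$ to minimize $H(e(\theta)M,\tilde\mu)+\|G^h-\hat G\|_1$, to within $\varepsilon$. Set $\hat y_u(k)=y(k;\hat\theta,\hat M_u)$.
3. For $s\le S$ and a large constant $C_1$, form the list
$$\mathcal C_s=\{(\theta,M)\in\Theta_s\times\mathcal M_s:\ \|\theta-\hat\theta\|\le2,\ \|e(\theta)M-\tilde\mu\|_\Omega\le C_1\sqrt L\,\varepsilon\}.$$
Each candidate $h$ defines the rule $\varphi^h(u,k)=\mathbf 1\{b_u(k;\theta,M_u)\ge0\}$.
4. On counts in $I_s$, use the rule from $\mathcal C_s$ that maximizes
$$\hat W_s(\varphi)=\operatorname{avg}_\Omega\sum_{k\in I_s}\varphi(u,k)\hat b_u(k).$$
Flag nothing beyond band $S$, or in a band whose list is empty.

### 3.3. Algorithm Details: A Polynomial-Time Version

The lists $\mathcal C_s$ are exponentially large. Algorithm 2 instead lets each entry choose a small correction to an SVD estimate, and ties these choices together by nuclear-norm constraints.

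**Algorithm 2 (Bandwise Relaxation).** Assign each observed entry independently and uniformly to one of three folds $\Omega_1,\Omega_2,\Omega_3$. The steps below decide on $\Omega_3$, and flag nothing there if $\Omega_1$ is empty. Rotate the folds to decide on the others. Let $C_2,C_3$ be large constants, and put

$$\delta=C_2L\sqrt{rn/|\Omega_1|},\quad S=\lceil\tfrac12\log_2(|\Omega_1|/n)\rceil,\quad R=2r+d+3,\quad\eta_s=3\cdot2^{-s/(4R)}.$$

1. Let $X'$ equal $X$ on $\Omega_1$ and zero elsewhere. Let $\hat\mu$ be the rank-$r$ truncated SVD of $nmX'/|\Omega_1|$.
2. With $\hat G_1$ the empirical distribution on $\Omega_1$, choose $\hat\theta$ to minimize, to within $\delta$,
$$\sum_{k<T}\big|\operatorname{avg}P(k;\theta,[\hat\mu_u]/e(\theta))-\hat G_1(k)\big|.$$
Set $\hat y_u(k)=y(k;\hat\theta,[\hat\mu_u/e(\hat\theta)])$.
3. A *label* $a=(\theta,z)$ defines the rule $\varphi^a(u,k)=\mathbf 1\{b_u(k;\theta,[(\hat\mu_u+z)/e(\theta)])\ge0\}$. Use the label $(\hat\theta,0)$ on bands $s\le\min\{S,7R\}$. Flag nothing beyond band $S$.
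4. For $7R<s\le S$ we have $\eta_s<1$. Let $\mathcal A_s$ be the product of a maximal $\eta_sC_3K\delta$-separated subset of $\{\theta\in\Theta:\|\theta-\hat\theta\|\le C_3K\delta\}$ and the grid $\eta_s\delta\mathbb Z\cap[-\delta/\eta_s,\delta/\eta_s]$. Put
$$\Psi_u^a=\mathbf 1\{u\in\Omega_2\}\sum_{k\in I_s}\varphi^a(u,k)\hat b_u(k).$$
Solve the following program over $n\times m$ matrices $(Z^a)_{a\in\mathcal A_s}$, to additive error 1:
$$\max\sum_a\langle Z^a,\Psi^a\rangle\quad\text{s.t.}\quad Z_u^a\ge0,\quad\sum_aZ_u^a=1,\quad\|Z^a\|_*\le(3/\eta_s)^{2r}\sqrt{nm}.\tag{4}$$
On $I_s$ use the rule $\varphi^Z(u,k)=\sum_aZ_u^a\varphi^a(u,k)$.

A volume bound gives $|\mathcal A_s|\le(3/\eta_s)^{d+3}$, so

$$|\mathcal A_s|\,(3/\eta_s)^{2r}\le2^{s/4}\le2m^{1/8}.\tag{5}$$

Each fold thus needs one SVD and $O(\log m)$ bounded, strictly feasible semidefinite programs of polynomial size. The exponent does not depend on $r$. As for EW, we regard evaluating the anomaly model and searching the fixed-dimensional set $\Theta$ as tractable.

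## 4. Proof Sketches

**Theorem 1 (Appendix A):** Steps 1 and 2 estimate the Poisson component in total variation, so its error is paid once across all counts. The rules $\varphi^h$ also involve the anomaly law, which is only Lipschitz one count at a time. We therefore search band $s$ at a resolution proportional to $2^{-s}$. The log-size of the list grows linearly in $s$, while the variance of the scores decays like $4^{-s}$. Band $s$ contributes $O(s2^{-s}\varepsilon)$, and these terms sum to $O(\varepsilon)$.

**Theorem 2 (Appendix B):** The SVD error has rank at most $2r$. To relative accuracy $\eta$, it can be replaced by a matrix with $\eta^{-O(r)}$ distinct rows, whose level sets are feasible for (4). Once $s$ exceeds a multiple of $r$, the small variance in band $s$ compensates for the size of the relaxation. Only $O(r)$ bands pay the full plug-in error.

**Proposition 1 (Appendix C):** In one construction, the anomaly law hides a change in demand except at zero and at a rare count of order $L\log L$. In the other, a rapidly varying anomaly law turns $\log K$ binary digits of each row factor into separate decisions.

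## 5. Conclusion

The logarithmic gap in FLP's theorem can be closed in polynomial time. Without a limit on computation, the optimal rate in the dimensions extends to arbitrary observation patterns, and for known anomaly parameters the dependence on $K$ and $L$ is exactly $\sqrt{L\log L+\log K}$. Two questions remain open.

- **Unknown anomaly parameters.** We do not claim that the extra factor $K^2L$ in Corollary 1 is necessary.
- **Computation.** We do not know whether polynomial time suffices on arbitrary patterns, or whether the factor $\min\{r,\log m\}$ can be removed from Theorem 2.

## References

Assouad P (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

Bandeira AS, van Handel R (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Baraud Y (2021) Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180.

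Birgé L (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Blanchard G, Lee G, Scott C (2010) Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11.

du Plessis MC, Niu G, Sugiyama M (2014) Analysis of learning from positive and unlabeled data. *NIPS*.

Dudley RM (1978) Central limit theorems for empirical measures. *Ann. Probab.* 6.

Farias VF, Li AA, Peng T (2020) Fixing inventory inaccuracies at scale. arXiv:2006.13126.

Farias VF, Li AA, Peng T (2021) Near-optimal entrywise anomaly detection for low-rank matrices with sub-exponential noise. *ICML*, PMLR 139.

Farias VF, Li AA, Peng T (2022) Uncertainty quantification for low-rank matrix completion with heterogeneous and sub-exponential noise. *AISTATS*, PMLR 151.

Indyk P (2006) Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53.

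McRae AD, Davenport MA (2021) Low-rank matrix completion and denoising under Poisson noise. *Inf. Inference* 10. arXiv:1907.05325.

Pollack R, Roy MF (1993) On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Srebro N, Alon N, Jaakkola T (2004) Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.

Srebro N, Shraibman A (2005) Rank, trace-norm and max-norm. *COLT*.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer.

Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Zhang Y, Kileel J (2023) Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

## Appendix A. Proofs of Theorem 1 and Corollary 1

### A.1. Preliminaries

Besides textbook inequalities, the appendices use three published results.

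- **(F1)** Any $q\ge D$ real polynomials of degree at most 2 in $D$ variables realize at most $(Cq/D)^D$ sign vectors in $\{-,0,+\}^q$ (Warren 1968, Pollack and Roy 1993).
- **(F2)** If $\mathcal W\subset[-1,1]^\Omega$ has VC-subgraph dimension at most $V\ge1$, and the $\xi_u$ are independent and centered, then $\mathbb E\sup_{w\in\mathcal W}|\sum_uw_u\xi_u|\le C(V\sum_u\mathbb E\xi_u^2)^{1/2}$. This is symmetrization followed by Corollary 2.2.8 and Theorem 2.6.7 of van der Vaart and Wellner (1996), applied with weights proportional to $\xi_u^2$.
- **(F3)** If an $n\times m$ matrix $\Xi$ has independent centered entries, bounded by $b$ and with variance at most $v$, then $\mathbb P(\|\Xi\|_2>C\sqrt{nv}+t)\le2n\exp(-t^2/(Cb^2))$ (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).

We apply (F1) with $D=r(n+m)\le2rn$, since the entries of a rank-$r$ matrix are quadratic in its two factors.

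For $\lambda\le L$ we have $\lambda(\exp(1/(2L))-1)\le\log2$. Together with the sub-exponential assumption, this gives

$$\mathbb E\exp\big(X_u/(2L)\big)\le2,\qquad\mathbb P\big(X_u\ge(s-1)\ell\big)\le8\cdot4^{-s}.\tag{6}$$

The same bounds hold for every Poisson variable with mean at most $L$.

The derivative in $\lambda$ of the Poisson mass function has $\ell_1$ norm $\mathbb E|\mathrm{Poi}(\lambda)-\lambda|/\lambda\le\min\{2,\lambda^{-1/2}\}\le\sqrt{5/(1+\lambda)}$. Integrating gives

$$\|\mathrm{Poi}(\lambda)-\mathrm{Poi}(\lambda')\|_1\le5\big|\sqrt{1+\lambda}-\sqrt{1+\lambda'}\big|.\tag{7}$$

We also use $\|\mu-\mu'\|_\Omega\le3\sqrt L\,H(\mu,\mu')$ on $\mathcal M$, and $\varepsilon\ge m^{-1/2}$. Since the regret is at most 1, we assume $\varepsilon<1$.

### A.2. The Initial Estimates

**Lemma 1.** *With probability at least $1-2\exp(-rn)$,*

$$H(\tilde\mu,\mu^*)\le C\varepsilon\qquad\text{and}\qquad H(e(\hat\theta)\hat M,\mu^*)+\|G^{\hat h}-G^*\|_1\le C\varepsilon.$$

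*Proof.* Let $\phi=L\log L$ and $\xi_u=(X_u-\mu_u^*)/\sqrt{1+\mu_u^*}$. For $j\ge2$, split $\mathbb EX_u^j$ at $4\phi$. Above that level use $x^j\le j!(4L)^j\exp(x/(4L))$ and (6). This gives

$$\mathbb EX_u^j\le(4\phi)^{j-1}\mu_u^*+j!\,(4L)^j\cdot2/L.$$

Hence, for an independent copy $\xi'_u$,

$$\mathbb E|\xi_u-\xi'_u|^j\le\frac{2\,\mathbb EX_u^j}{1+\mu_u^*}\le j!\,(C\phi)^{j-1}.\tag{8}$$

Define

$$w_u(\mu)=\frac{\operatorname{sgn}(\mu_u^*-\mu_u)\sqrt{1+\mu_u^*}}{\sqrt{1+\mu_u^*}+\sqrt{1+\mu_u}},\qquad\zeta=\sup_{\mu\in\mathcal M}\big|\operatorname{avg}_\Omega w_u(\mu)\xi_u\big|.$$

Then $\mathcal T(\mu^*,\mu)=\frac12H(\mu^*,\mu)+\operatorname{avg}_\Omega w_u(\mu)\xi_u$. Antisymmetry gives $\sup_{\mu'}\mathcal T(\mu',\mu^*)\le\zeta$. Step 1 therefore ensures $\mathcal T(\mu^*,\tilde\mu)\le\zeta+\varepsilon$, and so $H(\mu^*,\tilde\mu)\le4\zeta+2\varepsilon$.

The weight $w_u$ is monotone in $\mu_u$ on each side of $\mu_u^*$. For fixed $(u,t)$, whether $w_u(\mu)>t$ is thus decided by comparing $\mu_u$ with two fixed numbers. If $V\ge D$ such pairs are shattered, (F1) gives $2^V\le(CV/D)^D$, so $V\le CD$. By (F2) and (8), $\mathbb E\zeta\le C\sqrt{\phi rn/N}\le C\varepsilon$.

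Replacing $\xi_u$ by $\xi'_u$ changes $N\zeta$ by at most $|\xi_u-\xi'_u|$. The Doob martingale differences of $N\zeta$ therefore satisfy the moment bound (8) conditionally. Summing the exponential series gives

$$\mathbb E\exp\big(xN(\zeta-\mathbb E\zeta)\big)\le\exp(CN\phi x^2)\qquad\text{for }0\le x\le c/\phi.$$

The choice $x=c\sqrt{rn/(N\phi)}$ is allowed because $\varepsilon<1$. Markov's inequality then gives $\zeta\le C\varepsilon$ with probability at least $1-\exp(-rn)$.

For the histogram, Cauchy–Schwarz and (6) give

$$\mathbb E\|\hat G-G^*\|_1\le\sum_k\sqrt{G^*(k)/N}\le\Big(\frac2N\sum_k\exp\big(-k/(2L)\big)\Big)^{1/2}\le C\varepsilon.$$

One observation changes this norm by at most $2/N$. By McDiarmid's inequality, it is at most $C\varepsilon$ with probability at least $1-\exp(-rn)$. The true model then has objective value at most $C\varepsilon$ in Step 2, and the triangle inequality gives the second claim. ∎

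### A.3. Counting the Candidates

**Lemma 2.** *Let $0<\eta\le1$. Let $\mathcal S$ be a set of matrices of rank at most $r$ in a $\|\cdot\|_\Omega$-ball of radius $a$, with pairwise distances at least $\eta a$. Then $\log|\mathcal S|\le4rn\log(C/\eta)$.*

*Proof.* We may assume that $\mathcal S$ is finite and that $z=D^{-1}\log|\mathcal S|\ge1$. Let $M^0$ be the center of the ball. For independent standard Cauchy variables $\chi_u$, the projection

$$\Pi(M)=a^{-1}\operatorname{avg}_\Omega\chi_u(M_u-M_u^0)$$

is Cauchy with scale $\|M-M^0\|_\Omega/a\le1$. Take distinct $M,M'\in\mathcal S$. Each projection lies outside $[-10,10]$ with probability at most $1/10$. Their difference is Cauchy with scale at least $\eta$, so its magnitude is at least $\eta$ with probability at least $1/2$. An independent uniform threshold in $[-10,10]$ thus lies strictly between them with probability at least $\eta/70$.

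Draw $q=\lceil140\eta^{-1}\log|\mathcal S|\rceil$ independent projections and thresholds. By a union bound, some outcome separates every pair. Each comparison with a threshold is the sign of a quadratic polynomial in the factors, so (F1) gives $|\mathcal S|\le(Cq/D)^D$. That is, $\exp(z)\le Cz/\eta$. Since $z\le\exp(z/2)$, we get $z\le2\log(C/\eta)$. ∎

### A.4. Proof of Theorem 1

Write $\omega=\omega_\Omega(C\varepsilon)$, with $C$ from Lemma 1. We may assume $\omega\le1$. On the event of Lemma 1,

$$\|\hat\theta-\theta^*\|+\sqrt L\,|e(\hat\theta)-e(\theta^*)|\le\omega.$$

**Step 1: The Poisson component.** Since $e(\cdot)\in[c_0,1]$ and $M_u^*\le L$,

$$\Big|\sqrt{1+\hat M_u}-\sqrt{1+M_u^*}\Big|\le C\Big|\sqrt{1+e(\hat\theta)\hat M_u}-\sqrt{1+\mu_u^*}\Big|+C\sqrt L\,|e(\hat\theta)-e(\theta^*)|.$$

Put $Y_s=\operatorname{avg}_\Omega\sum_{k\in I_s}|\hat y_u(k)-y_u^*(k)|$. By (7), $\sum_sY_s\le C(\varepsilon+\omega)$ on the same event.

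**Step 2: The lists.** Choose $h_s=(\theta_s,M_s)\in\Theta_s\times\mathcal M_s$ within $\gamma_s$ of the truth in each component. Then $\|e(\theta_s)M_s-\mu^*\|_\Omega\le(1+2KL)\gamma_s\le2\varepsilon$. For $C_1$ large enough, the event of Lemma 1 gives

$$h_s\in\mathcal C_s\subset\bar{\mathcal C}_s:=\{(\theta,M)\in\Theta_s\times\mathcal M_s:\ \|\theta-\theta^*\|\le3,\ \|e(\theta)M-\mu^*\|_\Omega\le2C_1\sqrt L\,\varepsilon\}.$$

The set $\bar{\mathcal C}_s$ is deterministic. We count its parameters by volume. For each parameter, we count its matrices by Lemma 2 with center $\mu^*/e(\theta)$. Using $\log(1/\varepsilon)\le n$,

$$\log|\bar{\mathcal C}_s|\le(d+1)\log(7/\gamma_s)+4rn\log(C2^sKL^{3/2})\le CsN\varepsilon^2.$$

**Step 3: Concentration within a band.** Let $f(u,k)\in[0,1]$ be deterministic and vanish for $k\notin I_s$. By (6) and Bernstein's inequality, $\operatorname{avg}_\Omega f(u,X_u)$ is within $4\cdot2^{-s}\sqrt{x/N}+x/N$ of its mean with probability at least $1-2\exp(-x)$. Take $x=\log|\bar{\mathcal C}_s|+srn$. Since $\varepsilon\le2^{1-s}$ for $s\le S$, the deviation is at most

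$$Cs2^{-s}\varepsilon.\tag{9}$$

Outside an event of probability $C\exp(-rn)$, this holds simultaneously for the restrictions to $I_s$ of $c_u^{(1)}\varphi^h$ and $f^{\varphi^h}$, over all $s\le S$ and $h\in\bar{\mathcal C}_s$. By (6) and Hoeffding's inequality, we may also assume that a fraction at most $3\varepsilon$ of the observed counts lie beyond band $S$.

**Step 4: Summing over bands.** Let $W_s(\varphi)=\operatorname{avg}_\Omega\sum_{k\in I_s}\varphi(u,k)b_u^*(k)$. By (2),

$$W_s(\varphi^*)-W_s(\varphi^{h_s})\le8K\ell\gamma_s\le C2^{-s}\varepsilon.$$

By (3) and (9), $|\hat W_s-W_s|\le Y_s+Cs2^{-s}\varepsilon$ on every listed rule. The selected rule $\hat\varphi_s$ therefore satisfies

$$W_s(\varphi^*)-W_s(\hat\varphi_s)\le2Y_s+Cs2^{-s}\varepsilon.$$

For a fixed rule $\varphi$, the contribution of band $s$ to (1) has mean $W_s(\varphi^*)-W_s(\varphi)$. Applying the uniform bound (9) once more,

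$$\mathrm{Reg}\le3\varepsilon+\sum_{s\le S}\big(2Y_s+Cs2^{-s}\varepsilon\big)\le C(\varepsilon+\omega).$$

The bound in expectation follows because $\exp(-rn)\le\varepsilon$. ∎

### A.5. Proof of Corollary 1

Assume $\bar\varepsilon\le1$. By Chebyshev's inequality, $N\ge pnm/2$ except with probability $4/(pnm)\le4\bar\varepsilon$. On that event $\varepsilon\le\sqrt2\,\bar\varepsilon$. Applying Theorem 1 conditionally on $\Omega$ proves the first claim.

For the second, we may assume $K^2L\bar\varepsilon\le1$, so that $K,L\le m$. We may also assume that $m$ exceeds a constant. Let $F^\Omega$ be $F$ with the average taken over $\Omega$. Every candidate in the definition of $\omega_\Omega(t)$ has $\|M-\mu^*/e(\theta)\|_\Omega\le C\sqrt L\,t$. Comparing $F^\Omega(\theta)$ with $G^h$, and $G^h$ with $G^*$, gives

$$\|F^\Omega(\theta)-F^\Omega(\theta^*)\|_1\le CK\sqrt L\,t.\tag{10}$$

Given $N$, the set $\Omega$ is a sample without replacement. Apply Hoeffding's inequality at each of the at most $nm$ values of $\mu_u^*$. Except with probability $2nm\exp(-2n)\le C\bar\varepsilon$, the distribution functions of $\mu_u^*$ over $\Omega$ and over all entries differ by at most $\sqrt{n/N}$. Integration by parts on $[0,L]$ then gives

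$$\sup_\theta\|F^\Omega(\theta)-F(\theta)\|_1\le CKL\sqrt{n/N}\le CK\sqrt L\,\varepsilon.$$

For $t=C\varepsilon$ we conclude that

$$\|F(\theta)-F(\theta^*)\|_1\le CK\sqrt L\,\bar\varepsilon\le Ct_0/\sqrt{\log m}\le t_0.$$

(Identifiability) gives $\|\theta-\theta^*\|\le CK\sqrt L\,\bar\varepsilon$. Since $e$ is $2K$-Lipschitz, $\omega_\Omega(C\varepsilon)\le CK^2L\,\bar\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

We may assume that $K^3L^3\sqrt{r/(pm)}\le1$ and that $m$ exceeds a constant. The spectral part of the next lemma follows McRae and Davenport (2021).

**Lemma 3.** *With probability at least $1-C/n$,*

$$p/6\le|\Omega_1|/(nm)\le p/2,\qquad\|\hat\mu-\mu^*\|_F\le\delta\sqrt{nm},\qquad\|\hat\theta-\theta^*\|\le C_3K\delta.$$

*Proof.* Each event used below fails with probability at most $C/n$. Chebyshev's inequality gives $\big||\Omega_1|/(nm)-p/3\big|\le\sqrt{p/m}\le p/6$.

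By (6), no entry of $X'$ exceeds $8L\log n$, and capping the entries at that level changes each mean by at most $4Ln^{-4}$. The entries have variance at most $CpL^2$. Applying (F3) to the capped and centered matrix gives

$$\|X'-p\mu^*/3\|_2\le CL\big(\sqrt{pn}+\log^{3/2}n\big)\le CL\sqrt{pn}.$$

As $\|\mu^*\|_2\le L\sqrt{nm}$, it follows that $\|nmX'/|\Omega_1|-\mu^*\|_2\le CL\sqrt{n/p}$. Truncating the SVD at most doubles this error, and $\hat\mu-\mu^*$ has rank at most $2r$. This proves the second claim for large $C_2$.

Given $|\Omega_1|$, each $\hat G_1(k)$ with $k<T$ has mean $F_k(\theta^*)$ and variance at most $1/|\Omega_1|$. By Chebyshev's inequality, it is within $\delta$ of its mean. The fitted probabilities in Step 2 are within $CK\delta$ of $F(\theta)$, uniformly in $\theta$. Hence $\|F(\hat\theta)-F(\theta^*)\|_1\le CK\delta\le t_0$, and (Identifiability) gives the last claim. ∎

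**Lemma 4.** *Let $\operatorname{rank}\Delta\le2r$, $\|\Delta\|_F\le\delta\sqrt{nm}$ and $0<\eta\le1$. There is a matrix $\tilde\Delta$ with entries in $\eta\delta\mathbb Z\cap[-\delta/\eta,\delta/\eta]$ and at most $(3/\eta)^{4r}$ distinct rows, such that $\operatorname{avg}|\Delta_u-\tilde\Delta_u|\le4\eta\delta$.*

*Proof.* Give rows the norm $|v|=\|v\|_2/\sqrt m$, which bounds their mean absolute entry. The ball of radius $\delta/\eta$ in the row space has an $\eta\delta$-net containing zero, of size at most $(1+2/\eta^2)^{2r}\le(3/\eta)^{4r}$. Replace each row in the ball by a nearest net point, and every other row by zero. The mean absolute error is at most

$$\eta\delta+\frac1n\sum_i|\Delta_i|\,\mathbf 1\{|\Delta_i|>\delta/\eta\}\le2\eta\delta.$$

Next clip the entries to $[-\delta/\eta,\delta/\eta]$. Clipping is a contraction and moves $\Delta$ itself by at most $\eta\delta$ on average, so the error is now at most $3\eta\delta$. Finally, round toward zero onto the grid. Neither operation increases the number of distinct rows. ∎

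*Proof of Theorem 2.* Condition on $(\Omega_1,X_{\Omega_1})$ in the event of Lemma 3. Then $\delta\le CL\sqrt{r/(pm)}$, and $2^S$ is within a constant factor of $\sqrt{pm}$. Each entry outside $\Omega_1$ belongs to $\Omega_2$ independently with probability $p'=p/(3-p)$, and its count has its original law. Define

$$V_s(\varphi)=\frac1{nm}\sum_{u\notin\Omega_1}\sum_{k\in I_s}\varphi(u,k)b_u^*(k),\qquad Y_s=\operatorname{avg}\sum_{k\in I_s}|\hat y_u(k)-y_u^*(k)|.$$

For all $x$ and $\theta$,

$$\big|[x/e(\theta)]-M_u^*\big|\le C\big(|x-\mu_u^*|+KL\|\theta-\theta^*\|\big).\tag{11}$$

By (7), this gives $\sum_sY_s\le CK^2L\delta$. By (2), it also shows that each band handled in Step 3 has $V_s(\varphi^*)-V_s(\varphi^{(\hat\theta,0)})\le CK^3L^2\delta$.

Now let $7R<s\le S$. Apply Lemma 4 to $\Delta=\mu^*-\hat\mu$ with $\eta=\eta_s$, and choose a net parameter $\theta^\circ$ within $\eta_sC_3K\delta$ of $\theta^*$. Set $Z_u^{(\theta^\circ,z)}=\mathbf 1\{\tilde\Delta_u=z\}$, and set all other weights to zero. Each of these matrices has rank at most $(3/\eta_s)^{4r}$ and Frobenius norm at most $\sqrt{nm}$, so this choice is feasible for (4). By (2) and (11), it satisfies

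$$V_s(\varphi^*)-V_s(\varphi^Z)\le CK^3L^2\eta_s\delta.\tag{12}$$

For each label $a$, the entries of $\Psi^a$ are independent and bounded by 1 in magnitude. By (6), applied to both $X_u$ and $\hat y_u$, their variances are at most $Cp4^{-s}$. Integrating (F3) gives

$$\mathbb E\|\Psi^a-\mathbb E\Psi^a\|_2\le C\big(2^{-s}\sqrt{pn}+\sqrt{\log n}\big)\le C2^{-s/2}\sqrt{pn}.$$

The last step uses $\sqrt{\log n}\le(pn)^{1/6}$ and $2^{s/2}\le C(pn)^{1/4}$. By duality of the nuclear and spectral norms, every feasible $Z$ satisfies

$$\Big|\frac{\sum_a\langle Z^a,\Psi^a\rangle}{p'nm}-V_s(\varphi^Z)\Big|\le Y_s+\frac{(3/\eta_s)^{2r}}{p'\sqrt{nm}}\sum_a\|\Psi^a-\mathbb E\Psi^a\|_2.$$

By (5), the last term has expectation at most $C2^{-s/4}/\sqrt{pm}$. The normalized optimization error $1/(p'nm)$ obeys the same bound. With (12), the selected rule $\hat\varphi$ therefore satisfies

$$\mathbb E\big[V_s(\varphi^*)-V_s(\hat\varphi)\big]\le CK^3L^2\eta_s\delta+2Y_s+C2^{-s/4}/\sqrt{pm}.$$

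By (6), the bands beyond $S$ contribute at most $C/(pm)$ in total. Also,

$$\min\{S,7R\}+\sum_{7R<s\le S}\eta_s\le\min\{S,CR\}\le C\min\{r,\log m\}.$$

Summing over all bands gives

$$\mathbb E\sum_s\big[V_s(\varphi^*)-V_s(\hat\varphi)\big]\le CK^3L^3\min\{r,\log m\}\sqrt{r/(pm)}.\tag{13}$$

The sum on the left always lies in $[0,1]$. Removing the conditioning thus adds at most $C/n$, which the right side absorbs.

Given the first two folds and their counts, each remaining entry belongs to $\Omega_3$ with probability $p/(3-2p)\le p$, and its count has its original law. Hence $\mathbb E\sum_{u\in\Omega_3}f^{\hat\varphi}(u,X_u)$ is at most $pnm$ times the bound in (13). The same holds for the other two folds. Finally, $N\ge pnm/2$ except with probability $4/(pnm)$, so (1) gives the theorem. ∎

## Appendix C. Proof of Proposition 1

We use the following form of Assouad's (1983) argument.

**Lemma 5.** *Consider instances indexed by binary vectors $\sigma$, with common costs and anomaly model, and let $pnm\ge1$. Suppose that:*

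1. *at least $nm/2$ entries $u$ have an assigned coordinate $j(u)$ with $(2\sigma_{j(u)}-1)b_u^*(0)\ge\gamma>0$ in every instance;*
2. *flipping one coordinate changes the law of $(\Omega,X_\Omega)$ by at most $1/2$ in KL divergence.*

*Then every algorithm has expected regret at least $c\gamma$ on some instance.*

*Proof.* Let $\psi_u$ be the algorithm's decision at $u$ when its input is modified to include the observation $X_u=0$. This depends only on the other entries and on the algorithm's randomness. By (1) and independence,

$$\mathbb E_\sigma\mathrm{Reg}\ge p\gamma\sum_u\mathbb E_\sigma\frac{\mathbf 1\{\psi_u\ne\sigma_{j(u)}\}}{1+|\Omega\setminus\{u\}|},$$

where the sum runs over the assigned entries. By Pinsker's inequality, neighboring instances are within $1/2$ in total variation. For uniform $\sigma$, the decision $\psi_u$ is therefore wrong with probability at least $1/4$. By Markov's inequality, $|\Omega|>8pnm$ has probability at most $1/8$. The average regret is thus at least $p\gamma\,(nm/2)/(8(1+8pnm))\ge\gamma/144$. ∎

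Both constructions take $p_A^*=1/2$. They specify the anomaly law $Q_\lambda$, with mean $g\lambda$, at finitely many $\lambda\in[1,2]$. To complete the model, let $Q_0$ be the point mass at zero, let $Q_\lambda=\mathrm{Poi}(g\lambda)$ for $\lambda\ge3$, and interpolate linearly between consecutive specified values. This preserves the mean relation, and the slopes outside the range of the original points are at most 1. Unused columns, which are at most half of all columns, have zero demand. We write $\mathbf 1_k$ for the point mass at $k$.

**Construction 1: The factor $L\log L$.** Form $r$ groups of $w=\lfloor m/r\rfloor$ columns. Give each row one bit $\sigma$ per group, and demand $1+\tau\sigma$ throughout that group. The rank is at most $r$. Let $J=\lfloor\frac12L\log L\rfloor$ and

$$Q_1=\tfrac14\mathrm{Poi}(2)+\tfrac1{4J}\mathbf 1_J+\big(\tfrac34-\tfrac1{4J}\big)\mathbf 1_0,\qquad Q_{1+\tau}=Q_1+\mathrm{Poi}(1)-\mathrm{Poi}(1+\tau)+\tfrac{7\tau}{4J}(\mathbf 1_J-\mathbf 1_0).$$

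For $\lambda\in[1,3/2]$, the derivative of the Poisson mass at $k$ is at most $3(k+1)(3/4)^k\le C$ times the $\mathrm{Poi}(2)$ mass at $k$, in absolute value. Thus, for $\tau$ below a small constant, both laws are probability distributions. On $k\ge1$ they are dominated by $\frac12\mathrm{Poi}(2)+J^{-1}\mathbf 1_J$.

Their means are $3\lambda/4$, and their masses differ by at most $2\tau$. Their exponential moments at $1/L$ are at most $1+C/L+\sqrt L/J\le2$ for $L\ge C_0$. So the assumptions hold.

The observed laws $P_\lambda=\frac12(\mathrm{Poi}(\lambda)+Q_\lambda)$ satisfy

$$P_{1+\tau}-P_1=\tfrac{7\tau}{8J}(\mathbf 1_J-\mathbf 1_0),\qquad P_\lambda(J)\ge\tfrac1{8J},\qquad P_\lambda(0)\ge\tfrac14.$$

Their $\chi^2$ divergence in either direction is at most $C\tau^2/J$. Flipping one bit therefore has KL divergence at most $Cpw\tau^2/J$. This is at most $1/2$ for $\tau=c\min\{1,\sqrt{J/(pw)}\}$.

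Take $c_u=1$, so that $b_u^*(0)=c_u^{(1)}P_\lambda(0)-\frac12\exp(-\lambda)$. Choose $c_u^{(1)}\in(0,1)$ so that the values at $\lambda=1$ and $\lambda=1+\tau$ sum to zero. The second exceeds the first by at least

$$\tfrac12\big(\exp(-1)-\exp(-1-\tau)\big)-\tfrac{7\tau}{8J}\ge c\tau.$$

Lemma 5 gives regret at least $c\min\{1,\sqrt{rL\log L/(pm)}\}$.

**Construction 2: The factor $\log K$.** Let $t=\min\{\lfloor\frac12\log_2K\rfloor,\lfloor m/r\rfloor\}$ and $w=\lfloor m/(rt)\rfloor$. Form $r$ groups, each made of $t$ blocks of $w$ columns. Give each row $t$ bits $\sigma_1,\dots,\sigma_t$ per group. For $\tau\le1/32$, its demand on block $l$ of that group is

$$\lambda=a_\sigma v_l,\qquad a_\sigma=1+\frac\tau{8t}\sum_{j=1}^t2^{-j}\sigma_j,\qquad v_l=1+\frac l{2t}.$$

Each group has rank one, so the matrix has rank at most $r$. We have $0\le\lambda-v_l\le\tau/(4t)$. Distinct pairs $(\sigma,l)$ give demands at least $\tau2^{-t}/(8t)$ apart. Thus $\lambda$ determines $(\sigma,l)$, and we can define

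$$Q_\lambda(2)=\tfrac1{16}+\tau\sigma_l,\qquad Q_\lambda(1)=\tfrac\lambda4-2Q_\lambda(2),\qquad Q_\lambda(0)=1-\tfrac\lambda4+Q_\lambda(2).$$

These masses sum to one, are each at least $1/16$, and have mean $\lambda/4$. The support is $\{0,1,2\}$, so the sub-exponential assumption holds. The interpolated slopes are at most $\frac14+16t2^t\le K$ for $K\ge C_0$.

Flipping one bit changes $\lambda$ by at most $\tau/(4t)$ on $tw$ entries. On $w$ of them it changes $Q_\lambda$ by a further $O(\tau)$. By joint convexity of KL divergence and the $\chi^2$ bound, the divergence is at most $Cp(w\tau^2+tw\tau^2/t^2)\le Cpw\tau^2$. This is at most $1/2$ for $\tau=c\min\{1,(pw)^{-1/2}\}$.

On block $l$, take $c_u^{(1)}=\frac12\exp(-v_l)$ and $c_u^{(0)}=\frac12\beta_l$, where $\beta_l=\frac{17}{16}-\frac{v_l}4+\frac\tau2\in(0,1)$. Then

$$4\exp(v_l)\,b_u^*(0)=\tau\big(\sigma_l-\tfrac12\big)-\frac{\lambda-v_l}4+\beta_l\big(1-\exp(v_l-\lambda)\big).$$

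The last two terms have opposite signs, and each has magnitude at most $\tau/4$. Hence $(2\sigma_l-1)b_u^*(0)\ge c\tau$, and Lemma 5 gives regret at least $c\tau$.

If $t=\lfloor m/r\rfloor$, then $w=1$ and $\tau$ is a constant. Otherwise $1/(pw)\ge cr\log K/(pm)$. In both cases the regret is at least $c\min\{1,\sqrt{r\log K/(pm)}\}$.

Choosing the construction with the larger bound proves Proposition 1. ∎
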